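# A Short Completeness Proof for Labeled Natural Deduction in Linear Tense Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Viganò and Volpe that the labeled natural deduction system $\mathcal N(Kl)$, over an infinite set of labels, is sound and complete for the usual Kripke semantics on strict linear orders. The set of assumptions is arbitrary. The proof repeats a single step, which refutes a formula that is not yet derivable. It needs no Lindenbaum lemma, no separate treatment of the connectives, and no quotient. The same construction shows that every derivable formula has a detour-free derivation with a subformula property, although it gives no reduction procedure. The results carry over to extensions by first-order frame axioms.

## 1 Introduction

Labeled deduction brings part of the Kripke semantics into the syntax: $x:A$ says that $A$ holds at the world named by $x$, and $x<y$ says that one world precedes another [1, 11]. To describe linear time one must also say that any two worlds are comparable, which is not a Horn condition. The system $\mathcal N(Kl)$ of Viganò and Volpe [12] therefore combines rules for the tense operators with a first-order relational calculus, and lets contradictions pass between the two.

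Their main theorem [12, Theorem 6] states that this system is sound and complete. Their proof extends a consistent context to a maximally consistent one with three kinds of witnesses, and establishes a closure property for each connective. It then takes a quotient of the labels and checks the frame conditions by formal derivations.

Less is needed. Every compound formula of the system has the form "for all $y$, if $\alpha_y$ then $\beta_y$". We go through these formulas once and apply the following step:

> If the formula is not yet derivable, assume $\alpha_y$ and the negation of $\beta_y$, for a fresh $y$.

The introduction rules and reductio ad absurdum show that this step preserves consistency. At the end, every underivable compound formula has a counterexample, and by the elimination rules no derivable one has. So derivability itself obeys the truth clauses. We obtain a linear model by sending each label to the set of its predecessors.

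Sections 2 and 3 present the logic, the system and the theorem. Section 4 states what the construction gives for normal forms, and Section 5 treats extensions of $Kl$. Section 6 compares the proof with earlier ones. The appendix contains the proofs for Sections 3 and 4, which assume no earlier completeness, compactness or normalization result.

## 2 The linear tense logic $Kl$

### 2.1 Syntax

**Definition 1.** Fix a set $\mathcal P$ of propositional variables and an infinite set $L$ of labels. For $p\in\mathcal P$ and $x,y\in L$, let

$$A ::= p \mid \bot \mid A\supset A\mid \mathsf GA\mid \mathsf HA,\qquad \rho ::= x<y\mid x=y\mid \emptyset\mid \rho\sqsupset\rho\mid\forall x.\rho .$$

A *formula* is a labeled formula (*lwff*) $x:A$ or a relational formula (*rwff*) $\rho$. Its *grade* is the number of occurrences of $\supset,\sqsupset,\mathsf G,\mathsf H,\forall$ in it. It is *atomic* if its grade is $0$, and *compound* otherwise. A *falsum* is $\emptyset$ or any $x:\bot$. The *negation* $-\varphi$ is $x:A\supset\bot$ if $\varphi$ is $x:A$, and $\rho\sqsupset\emptyset$ if $\varphi$ is $\rho$.

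As usual, rwffs are taken up to renaming of bound labels, and substitution avoids capture. The relational connectives $\neg,\sqcap,\sqcup$ are the classical abbreviations.

**Definition 2.** The *components* of a compound formula $\psi$ at a label $y$ are as follows.

| $\psi$ | $\alpha_y$ | $\beta_y$ |
|---|---|---|
| $x:A\supset B$ | $x:A$ | $x:B$ |
| $\rho\sqsupset\sigma$ | $\rho$ | $\sigma$ |
| $x:\mathsf GA$ | $x<y$ | $y:A$ |
| $x:\mathsf HA$ | $y<x$ | $y:A$ |
| $\forall x.\rho$ | none | $\rho[y/x]$ |

In the last row, $\alpha_y$ is omitted wherever it would be a premise or an assumption, and conditions on it count as satisfied. Components have smaller grade than $\psi$.

### 2.2 Semantics

**Definition 3.** A *model* $\mathcal M=(\mathcal W,\prec,\mathcal V)$ consists of a non-empty strict linear order $(\mathcal W,\prec)$ and a map $\mathcal V:\mathcal W\times\mathcal P\to\{0,1\}$. An *interpretation* is a map $\lambda:L\to\mathcal W$.

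At a world $w$, the variable $p$ holds iff $\mathcal V(w,p)=1$, the constant $\bot$ fails, and $\supset$ is classical. The formula $\mathsf GA$ holds at $w$ iff $A$ holds at all later worlds, and $\mathsf HA$ iff $A$ holds at all earlier worlds.

The lwff $x:A$ is *true* in $(\mathcal M,\lambda)$ iff $A$ holds at $\lambda(x)$. An rwff is *true* iff it holds as a first-order formula in $(\mathcal W,\prec)$ under $\lambda$, where $\emptyset$ is falsity, $\sqsupset$ is implication and $=$ is identity.

For a set $S$ of formulas, $S\models\varphi$ means that $\varphi$ is true in every $(\mathcal M,\lambda)$ in which all members of $S$ are true.

In [12], the clauses for $\mathsf G$, $\mathsf H$ and $\forall$ are written with quantifiers over labels. Remark 13 treats the literal reading of those clauses.

## 3 The labeled natural deduction system for $Kl$

The components let us state the rules of [12, Figure 1] briefly.

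**Definition 4.** The system $\mathcal N(Kl)$ has the following rules.

- *Eliminations* (${\supset}E$, ${\sqsupset}E$, $\mathsf GE$, $\mathsf HE$, $\forall E$). From $\psi$, the *major premise*, and $\alpha_y$, infer $\beta_y$.
- *Introductions* (${\supset}I$, ${\sqsupset}I$, $\mathsf GI$, $\mathsf HI$, $\forall I$). From $\beta_y$ infer $\psi$, discharging $\alpha_y$. In the last three rules, $y$ must not be free in $\psi$ or in an assumption that remains open.
- $RAA_\bot$. From any $y:\bot$ infer $x:A$, discharging $-(x:A)$.
- $RAA_\emptyset$. From $\emptyset$ infer $\rho$, discharging $-\rho$.
- $uf1$ and $uf2$. From $x:\bot$ infer $\emptyset$, and conversely.
- $mon$. From $\varphi$ and $x=y$ infer $\varphi[y/x]$.
- *Axioms.*

$$\forall x.\,x=x,\qquad \forall x.\,\neg(x<x),$$

$$\forall x\,y\,z.\,(x<y\sqcap y<z)\sqsupset x<z,\qquad \forall x\,y.\;x<y\sqcup x=y\sqcup y<x .$$

We write $S\vdash\varphi$ if some finite derivation ends in $\varphi$ and has all its open assumptions in $S$. The set $S$ is *consistent* if it derives no falsum.

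**Theorem 5 (Soundness and completeness).** *For every set $\Gamma$ of lwffs, every set $\Delta$ of rwffs and every formula $\varphi$,*

$$\Gamma\cup\Delta\vdash\varphi\quad\text{iff}\quad\Gamma\cup\Delta\models\varphi .$$

The proof is in Sections A.1 and A.2. We never need to separate $\Gamma$ from $\Delta$, so we write $S$ for their union.

## 4 Normal forms

### 4.1 Detour-free derivations

**Definition 6.** A derivation is *detour-free* if

1. the major premise of every elimination is an assumption, an axiom or the conclusion of an elimination, and
2. $mon$ is applied only to atomic formulas other than falsums.

In particular, no formula is both the conclusion of an introduction and the major premise of an elimination. The construction behind Theorem 5 creates no detours, and one further induction gives the following (Section A.3).

**Theorem 7.** *If $S\vdash\varphi$, then $\varphi$ has a detour-free derivation from $S$.*

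This by-product is not the reduction theorem [12, Theorem 11]. It asserts only existence, and it does not restrict reductio to atoms or constrain consecutive applications of $mon$ or of the falsum rules. It is enough for a subformula property.

### 4.2 The subformula property

Given $S$ and $\varphi$, let $\Sigma$ be the least set of formulas that

- contains $S\cup\{\varphi\}$, the axioms, all falsums and all atomic rwffs, and
- is closed under taking components and under changing the label of an lwff.

Apart from falsums and atomic rwffs, each member of $\Sigma$ is thus, up to labels, a subformula of an axiom or of a member of $S\cup\{\varphi\}$.

**Proposition 8.** *Every formula in a detour-free derivation of $\varphi$ from $S$ either lies in $\Sigma$ or is an assumption $-\psi$, with $\psi\in\Sigma$, discharged by reductio.*

## 5 Extensions of $Kl$

**Corollary 9.** *Let $\Theta$ be a set of closed rwffs. The system $\mathcal N(Kl)$ with the additional axioms $\Theta$ is sound and complete for the models whose orders satisfy $\Theta$. Theorem 7 and Proposition 8 hold for this system as well.*

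*Proof.* A closed rwff cannot violate a freshness condition, so it may be used interchangeably as an axiom and as an open assumption. Apply the preceding results to $S\cup\Theta$. ∎

This covers the logics of [12, Section 5], in which time has a first or final point, or is unbounded, dense or discrete.

## 6 Conclusions

The closest earlier proof is that of Viganò and Volpe [12, Section A.2.1], which extends the method of [1, 11]. Their Proposition 19 and Lemmas 21 and 22 supply maximality, witnesses and the closure properties. These are replaced by the one step of our Lemma 10. Their quotient construction and their formal derivations of the frame conditions (Definition 23 to Proposition 28) are replaced by the predecessor sets of Lemma 12.

Our argument still belongs to Henkin's tradition [5]. The final set of derivable formulas is in fact maximally consistent, but we neither prove nor use this. Streamlined Henkin proofs for first-order logic with $\to,\forall,\bot$ are given by Herbelin and Ilik [6] and by Forster, Kirst and Wehr [4]. Lemma 11 of [4] reaches the first-order form of our condition (T). Those proofs add witness axioms for quantifiers and, by a separate kind of step, add formulas that preserve consistency. Here one kind of step does both jobs, and (T) is immediate from it.

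This difference is what makes Section 4 possible. The proof in [12] that a formula or its negation can be consistently added introduces an implication and then eliminates it. Likewise, Herbelin and Ilik observe that the derivations extracted from Henkin's proof are not cut-free [6, Section 1.6]. Our construction applies unchanged to detour-free derivations.

Several ingredients are borrowed. Uniform notation and truth sets follow Smullyan [10]; see also Krivine [7]. Our step is the tableau rule for a false implication or universal formula, applied whenever that formula is underivable. Representing an order by its initial segments is standard. The two-sided induction in Section A.3 follows the pattern of normalization by evaluation [2].

Completeness proofs that yield normal or cut-free derivations are also known. Sieg and Byrnes [9] use proof search for classical natural deduction, and Negri [8] uses it for labeled sequent calculi. Caminati [3] gives a Henkin-style proof for first-order sequent rules without cut. Our proof works directly in $\mathcal N(Kl)$, with no auxiliary calculus or search tree.

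## A Proofs

### A.1 Soundness

Fix a model. We show by induction on derivations that every $\lambda$ making the open assumptions true makes the conclusion true.

The axioms hold in every strict linear order. The eliminations and the two implication introductions follow directly from the truth clauses. The rule $mon$ preserves truth because its second premise gives $\lambda(x)=\lambda(y)$. The rules $RAA$ and $uf$ are sound because no falsum is true, and $-\varphi$ is true exactly when $\varphi$ is not.

For $\mathsf GI$, $\mathsf HI$ and $\forall I$, change $\lambda(y)$ to an arbitrary world. The assumptions that remain open stay true, since $y$ is not free in them. By the induction hypothesis, $\beta_y$ is then true if $\alpha_y$ is. Since the world was arbitrary and $y$ is not free in $\psi$, this is the truth condition for $\psi$ under $\lambda$. ∎

### A.2 Completeness

For every $S$ and $\varphi$,

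$$S\vdash\varphi\quad\text{iff}\quad S\cup\{-\varphi\}\text{ is inconsistent.}\tag{R}$$

From left to right, apply an elimination to the assumption $-\varphi$. From right to left, apply reductio, after $uf1$ or $uf2$ if the falsum is of the other sort.

Let $\kappa$ be the cardinality of the set of formulas. For a countable language $\kappa=\omega$, and the recursion below is an ordinary one.

**Lemma 10.** *Suppose that $S\nvdash\varphi$ and that there are $\kappa$ labels not free in $S\cup\{\varphi\}$. Then there is a consistent $T\supseteq S$ with $T\nvdash\varphi$ such that, for every compound $\psi$,*

$$T\nvdash\psi\quad\text{implies}\quad \alpha_y\in T\text{ and }T\nvdash\beta_y\text{ for some label }y.\tag{W}$$

*Proof.* List the compound formulas as $(\psi_i)_{i<\kappa}$. Start from $S\cup\{-\varphi\}$, which is consistent by (R). At stage $i$, let $T_i$ be the set built so far.

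If $T_i\vdash\psi_i$, add nothing. Otherwise choose $y$ free neither in $T_i$ nor in $\psi_i$. This is possible because $i<\kappa$ and each stage uses finitely many labels. Let $\alpha_y,\beta_y$ be the components of $\psi_i$. Then $T_i\cup\{\alpha_y\}\nvdash\beta_y$, since otherwise an introduction would give $T_i\vdash\psi_i$. Add $\alpha_y$ and $-\beta_y$; by (R), the result is consistent.

Derivations are finite, so consistency is preserved at limit stages and in the final union $T$. By (R), $T$ derives no formula whose negation it contains. This gives $T\nvdash\varphi$. It also gives (W), since $T\nvdash\psi_i$ implies $T_i\nvdash\psi_i$. ∎

**Definition 11.** A *truth set* is a set $V$ of formulas that contains no falsum and satisfies, for every compound $\psi$,

$$\psi\in V\quad\text{iff}\quad\text{for every label }y,\ \alpha_y\in V\text{ implies }\beta_y\in V.\tag{T}$$

Condition (T) is a recursion on the grade. Hence every set of atomic formulas containing no falsum is the atomic part of exactly one truth set. Also, if $\lambda$ is onto, then the formulas true in $(\mathcal M,\lambda)$ form a truth set, because every world has a name.

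**Lemma 12.** *Let $V$ be a truth set that contains the axioms and whose atomic part is closed under $mon$. Then $V$ is the set of formulas true in some $(\mathcal M,\lambda)$ with $\lambda$ onto.*

*Proof.* Write $x<_Vy$ and $x=_Vy$ when the corresponding rwffs lie in $V$. By (T), membership in $V$ treats the relational connectives and quantifiers classically. So the axioms say that $<_V$ is irreflexive and transitive, and that for all labels $x,y$,

$$x<_Vy\quad\text{or}\quad x=_Vy\quad\text{or}\quad y<_Vx.\tag{1}$$

If $x=_Vy$, then neither $x<_Vy$ nor $y<_Vx$ holds, since $mon$ would turn either into $y<_Vy$. By (1), $=_V$ is therefore symmetric.

Put $\lambda(x)=\{z\mid z<_Vx\}$. Then:

- $x<_Vy$ implies $\lambda(x)\subsetneq\lambda(y)$, by transitivity and irreflexivity.
- $x=_Vy$ implies $\lambda(x)=\lambda(y)$. Indeed, if $z<_Vx$, then $z$ is not the label $x$, so $mon$ gives $z<_Vy$. Symmetry gives the other inclusion.

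By (1), both implications are equivalences, and $\mathcal W=\{\lambda(x)\mid x\in L\}$ is linearly ordered by $\subsetneq$. Take this order as $\prec$, and set $\mathcal V(\lambda(x),p)=1$ iff $x:p\in V$. This is well defined by $mon$.

The true formulas and $V$ are now truth sets with the same atomic part, so they coincide. ∎

*Proof of completeness.* Suppose that $S\nvdash\varphi$. Add $\kappa$ new labels, which leaves the number of formulas unchanged. We still have $S\nvdash\varphi$: the finitely many new labels in a derivation could be renamed injectively to old labels not occurring in it.

Take $T$ from Lemma 10 and let $V=\{\psi\mid T\vdash\psi\}$. This set contains no falsum. It satisfies (T) from left to right by the eliminations, and from right to left by (W). It contains the axioms and is closed under $mon$.

Since $S\subseteq V$ and $\varphi\notin V$, Lemma 12 gives a model and an interpretation making $S$ true and $\varphi$ false. Restricting the interpretation to the old labels shows that $S\not\models\varphi$. This completes the proof of Theorem 5. ∎

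**Remark 13.** Suppose that $\mathsf G$, $\mathsf H$ and $\forall$ are read literally as quantifying over labels. The true formulas then form a truth set by definition, so they are exactly the formulas true, in the usual sense, in the submodel on $\lambda(L)$. Soundness under this reading follows.

Completeness follows too, since the interpretation in Lemma 12 is onto, provided that the label set may be enlarged, as it is in the proof in [12]. No enlargement is needed when $\kappa$ labels are already unused, for instance with finite $S$ in a countable language.

Some such proviso is necessary under the literal reading. Over a fixed $L$, the set $\{y:p\mid y\in L\}$ would entail $x:\mathsf Gp$. It does not derive $x:\mathsf Gp$, by Section A.1: take two worlds, send every label to the earlier one, and make $p$ true only there.

### A.3 Normal forms

*Proof of Theorem 7.* Write $\vdash_d$ for detour-free derivability. Write $\vdash_e$ when, in addition, the derivation is an assumption or an axiom, or ends in an elimination. Suppose that $S\nvdash_d\varphi$.

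The renaming of labels, (R) and Lemma 10 all hold for $\vdash_d$, with consistency defined by $\vdash_d$. Indeed, their proofs do not apply $mon$, and the only elimination they apply has an assumption as its major premise. So, after adding labels, we obtain a $\vdash_d$-consistent $T\supseteq S$ with $T\nvdash_d\varphi$ that satisfies (W) for $\vdash_d$.

Let $V$ be the truth set whose atomic members are the atomic $\psi$ with $T\vdash_d\psi$. We prove by induction on the grade that

$$T\vdash_e\psi\ \Longrightarrow\ \psi\in V\ \Longrightarrow\ T\vdash_d\psi .$$

For atomic $\psi$ this holds by definition. Let $\psi$ be compound.

- Suppose that $T\vdash_e\psi$. If $\alpha_y\in V$, then $T\vdash_d\alpha_y$ by induction. An elimination gives $T\vdash_e\beta_y$, and so $\beta_y\in V$ by induction. Hence $\psi\in V$ by (T).
- Suppose that $T\nvdash_d\psi$. By (W), there is a $y$ with $\alpha_y\in T$ and $T\nvdash_d\beta_y$. By induction, $\alpha_y\in V$ and $\beta_y\notin V$. Hence $\psi\notin V$ by (T).

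Thus $V$ contains $S$ and the axioms, and omits $\varphi$. Its atomic part is closed under $mon$, since such applications are allowed in detour-free derivations. Lemma 12 gives $S\not\models\varphi$, and soundness gives $S\nvdash\varphi$. ∎

*Proof of Proposition 8.* Let $\Sigma'=\Sigma\cup\{-\psi\mid\psi\in\Sigma\}$. All components of members of $\Sigma'$ lie in $\Sigma$. Consider detour-free derivations with conclusion in $\Sigma$ and open assumptions in $\Sigma'$. We show by induction that each of their formulas lies in $\Sigma$ or is an assumption in $\Sigma'$. For a single assumption or axiom this is clear.

If the last rule is not an elimination, then its premises lie in $\Sigma$ and the assumptions it discharges lie in $\Sigma'$. For $mon$, this uses the restriction to atomic formulas. So the induction hypothesis applies to the derivations of the premises.

If the last rule is an elimination, follow major premises upward to an axiom or an assumption. Such an assumption is open, because eliminations discharge nothing. The top formula of this path therefore lies in $\Sigma'$. The formulas below it and the minor premises along it arise by taking components, so they lie in $\Sigma$. The induction hypothesis applies to the derivations of the minor premises.

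Finally, in a detour-free derivation of $\varphi$ from $S$, an assumption outside $\Sigma$ cannot be open. Nor can it be discharged by an introduction, since it would then be a component of that rule's conclusion, which lies in $\Sigma$. It is therefore discharged by reductio. ∎
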